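# A Classification of Knowledge about Data Ordering in Inductive Inference

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

A scientist who learns from positive data never knows whether an unseen datum is absent or merely late. Gold [6] showed that this uncertainty defeats inquiry on some very simple collections of languages, and Angluin [2] determined which ones. Both leave nature free to present the data in any order.

Kelly [11] objected that a real scientist nearly always knows something about the order. He gave characterizations of solvability in terms of Borel and arithmetic complexity relative to an arbitrary set K of data presentations. These apply to every K, but they do not say which knowledge about order is of any use, or when one piece of such knowledge is more useful than another. This paper asks how many different things knowledge of order can do for a scientist.

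The question requires a notion of knowledge about order alone, since an arbitrary K can simply code the answer into the presentation. Suppose that the data have a natural order, such as the order in which signals are emitted, and identify it with the order of the natural numbers. Call K an *order constraint* if an admissible presentation stays admissible when data are omitted, repeated, or renamed in an order-preserving way. Examples are the knowledge that the data have passed through a stack, that they have passed through a buffer of known or unknown size, or that they avoid some set of permutation patterns. No definability is assumed, and there are 2^(2^ℵ₀) order constraints.

We show that they come in only countably many strengths, and we classify the strengths.

- Each order constraint has its own version of Angluin's theorem, which extends to uncountable collections of languages and to overlapping hypotheses. It depends only on a combinatorial invariant of the constraint, its *spectrum* (Theorem 2.6).
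- The spectrum is a complete invariant. Computable and noncomputable scientists rank order constraints in exactly the same way (Theorem 3.4).
- There is no infinite sequence of ever more helpful constraints, and no infinite set of incomparable ones. Comparison is decidable for constraints given by finitely many forbidden patterns (Corollaries 3.4.a and 3.4.b).
- A constraint is worthless just in case it admits one of two explicit presentations (Proposition 4.1).
- For problems about infinite languages, all the strengths can be listed (Theorem 5.1).

Earlier work has examined particular kinds of presentation. The closest is that of Osherson, Stob and Weinstein [12, ch. 5], who treat ascending, recursive and fat texts. Jain, Kötzing, Ma and Stephan [9] compare kinds of text for iterative learners. Panigrahi, Wei and Zhang [13] compare helpful, fixed and adversarial orders for language generation. Charikar, Kleinberg and Pabbaraju [4] use Ramsey theory to limit what can be gained by annotating the data. We know of no previous classification of constraints on order.

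The proofs adapt the locking sequences of Blum and Blum [3] and the tell-tales of Angluin. The scientists we construct use the pointer method of [11]. The finiteness behind the classification comes from the theorems of Higman and Ramsey.

## 2. Characterizations of Ineffective Inference under Order Constraints

A *language* is a nonempty subset of ω. A *presentation* of L is a sequence t ∈ ω^ω with rng(t) = L, and t[n] is its initial segment of length n. A number *arrives* in a sequence at its first occurrence. For finite or infinite sequences, define

> s ≼ t ⇔ there is a strictly increasing f: rng(s) → rng(t) such that a arrives before b in s just in case f(a) arrives before f(b) in t.
>
> K ⊆ ω^ω is an *order constraint* ⇔ K contains a presentation of an infinite language, and K contains every presentation s such that s ≼ t for some t ∈ K.

Every order constraint contains ι = 0, 1, 2, …, and hence contains a presentation of every language.

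A *problem* is a collection 𝓛 of languages together with hypotheses P₀, P₁, … ⊆ 𝓛. As in [11], the collection may be uncountable and the hypotheses may overlap. A *scientist* is a function φ: ω* → ω.

> φ *identifies* the problem over K ⇔ on each t ∈ K with rng(t) ∈ 𝓛, φ converges to some i such that rng(t) ∈ Pᵢ.
>
> φ *semi-detects* P ⊆ 𝓛 over K ⇔ on each t ∈ K with rng(t) ∈ 𝓛, φ converges to 1 just in case rng(t) ∈ P.
>
> K is *at least as helpful as* K′ ⇔ every problem identifiable over K′ is identifiable over K.

"Effectively" means that φ is total recursive. When we speak of identifying a countable collection, the hypotheses are its singletons. Identification by grammars is the case Pᵢ = {Wᵢ} ∩ 𝓛, and detection is the case of two complementary hypotheses.

We need some standard facts about words. A *subword* is a subsequence, not necessarily contiguous. A *downset* is a set of finite words closed under subwords. Over a finite alphabet Σ, an *atom* is a set of the form {a, ε} with a ∈ Σ, or Δ* with Δ ⊆ Σ. A *product* is a concatenation of atoms. A quasi-order is a *wqo* if every infinite sequence in it has terms xᵢ ≤ xⱼ with i < j.

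**Fact 2.1 (Higman [8], Jullien [10]; see [1, 7]):**

(a) Σ* is a wqo under the subword relation. The finite subsets of a wqo form a wqo, where e ≤ e′ means that each member of e is below some member of e′.

(b) A downward closed subset of a wqo is determined by finitely many minimal non-members, and is a finite union of directed, downward closed sets.

(c) Every downset over Σ is a finite union of products.

A product is itself a word over the finite alphabet of atoms, and deleting an atom shrinks the set it denotes. So the downsets over Σ form a countable wqo under inclusion.

For A ⊆ B ⊆ ω, let w(A, B) be the finite or infinite word obtained by listing B in increasing order and writing 1 for members of A and 0 for the rest. If U is a set of such words, define

> A ⊆_U B ⇔ A ⊆ B and w(A, B) ∈ U.

We want the sets U that describe which sublanguages can pass for an unfinished presentation of B. This takes a third letter, because a run of data that overtakes a missing datum can be prolonged forever if it is increasing, but not if it is decreasing. Let σ be finite, let rng(σ) ⊆ B, and let x = x₁…x_k ∈ {0, 1, 2}*.

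> σ *displays* x in B ⇔ there are b₁ < … < b_k in B such that (i) bⱼ occurs in σ just in case xⱼ ≠ 0, and (ii) if xⱼ = 2, then bⱼ arrives later than every bᵢ with i < j and xᵢ ≠ 0.

If rng(t) is infinite, let Q(t) be the downset of words that t[n] displays in rng(t) for infinitely many n. For any downset Q over {0, 1, 2}, let U(Q) consist of the finite or infinite binary words u for which at least one of the following holds.

> (U1) u has finitely many 1's, and all its finite prefixes are in Q.
>
> (U2) u = v1^ω for some finite v such that v2^m ∈ Q for all m.
>
> (U3) (02)^m ∈ Q for all m.

Under (U3), every word is in U(Q). Note that U(Q) grows with Q, and is closed under deleting an initial 1.

The *profile* of t is U(t) = U(Q(t)). The *spectrum* of K is

> Sp(K) = the set of all profiles included in U(t) for some t ∈ K.

Spectra are countable sets, since there are only countably many downsets.

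Next we isolate the moves that nature can make over and over. A *stock* is a set S of finite sequences that is closed downward under ≼, contains the one-term sequences, and contains στ whenever σ, τ ∈ S and every entry of τ exceeds every entry of σ.

> σ is an *S-start* for B ⇔ σ ∈ S and rng(σ) is an initial segment of B.
>
> s is an *S-presentation* ⇔ infinitely many s[n] are S-starts for rng(s).

A sequence of |x| distinct numbers *arranges* x if, when its entries are labelled in increasing order by the letters of x, those labelled 0 come last, and each one labelled 2 comes after all smaller entries not labelled 0. Say that S *realizes* x if some member of S arranges x. In that case, any set of |x| numbers can be listed by such a member. The words realized by a stock form a downset.

If rng(t) is infinite, let S(t) be the set of finite σ such that, for each k, σ ≼ t by a map whose values all exceed k. If rng(t) is finite, put S(t) = S(ι) and Q(t) = Q(ι) = {1, 2}\*0\*.

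**Lemma 2.2:** Let t belong to an order constraint K.

(a) S(t) is a stock, and every S(t)-presentation is in K.

(b) Q(t) is the set of words realized by S(t).

(c) For all large n, every word that t[n] displays in rng(t) is in Q(t).

(d) U(t) contains 1^ω and is closed under subwords and under prefixing 1. If v ∈ U(t) is finite, then v0^ω ∈ U(t).

*Proof:* If rng(t) is finite, then (c) is clear and the other claims concern ι. So let rng(t) be infinite.

(a) Given finitely many data of t, all sufficiently large data are both larger and later. So copies of members of S(t) can be placed in t one after another, each above the preceding ones. Hence S(t) is a stock. The arrivals of an S(t)-presentation s divide into blocks of just this kind, so s ≼ t.

(b) Arbitrarily late copies of an arrangement of x cause x to be displayed at arbitrarily late times. Conversely, let x ∈ Q(t). Write x = yz, where y ∈ {1, 2}* and z is empty or begins with 0. When t[n] displays z, the witnesses are no smaller than the least member of rng(t) missing from t[n], and this tends to infinity. The witnesses can arrive in only finitely many relative orders. One order recurs, and it gives an arrangement of z in S(t). Placing an increasing sequence before and below it gives an arrangement of x.

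(c) Q(t) has finitely many minimal non-members, and each is displayed only finitely often.

(d) By (a) and (b), Q(t) contains every 2^m and is closed under changing 2 to 1, prefixing 1, and appending 0. The claims now follow from (U1)–(U3). ■

Give the power set of ω the Cantor topology. Fix 𝓛, and let P ⊆ 𝓛.

> (F, C) is a *U-tell-tale for P* ⇔ F is finite, C is a closed family of supersets of F, and A ∈ P whenever A ∈ 𝓛 and F ⊆ A ⊆_U B for some B ∈ C.

Say that (F, C) *covers* the members of C. To put a tell-tale to use, let E(Q, F, C, n) be the set of presentations t such that F ⊆ rng(t[n]) and

> ∃B ∈ C ∀n′ ≥ n [rng(t[n′]) ⊆ B, and every word that t[n′] displays in B is in Q].

**Lemma 2.3:** Let (F, C) be a U(Q)-tell-tale for P.

(a) E(Q, F, C, n) is closed.

(b) If t ∈ E(Q, F, C, n) and rng(t) ∈ 𝓛, then rng(t) ∈ P.

(c) If rng(t) ∈ C and Q(t) = Q, then t ∈ E(Q, F, C, n) for some n.

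*Proof:* (a) The set is the projection of a closed set along a compact space.

(b) Let A = rng(t), and let B be as in the definition. It suffices to show that w(A, B) ∈ U(Q).

If A is finite, each prefix of w(A, B) is displayed at all late times, so (U1) holds. If A is infinite and B − A is finite, write w(A, B) = v1^ω. Take the first |v| members of B, followed by m members of A, each larger than all those chosen before and later in arriving than the members of A chosen before. These witness v2^m at all late times, so (U2) holds. If A and B − A are both infinite, choose in the same way from B − A and A alternately. This gives (U3).

(c) Take B = rng(t), and apply Lemma 2.2(c). ■

The next lemma says that nature really can make A pass for B.

**Lemma 2.4:** Let the stock S realize every word in the downset Q. Let σ be an S-start for B, and let A be a language with rng(σ) ⊆ A ⊆_{U(Q)} B. Then σ extends to an S-presentation s of A such that each initial segment of s extends to an S-start for B.

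*Proof:* Let A′ = A − rng(σ) and B′ = B − rng(σ). The word u = w(A′, B′) results from w(A, B) by deleting initial 1's, so u ∈ U(Q). Whenever the sequence described below is finite, complete it by repeating its last entry. Repetitions do not affect membership in S.

*Case (U1).* Let X be the shortest initial segment of B′ that includes A′. Then w(A′, X) ∈ Q. So there is αβ ∈ S in which α lists A′ and β lists X − A′. Let s be σα. Appending β gives an S-start for B.

*Case (U2).* Let u = v1^ω, with every v2^m in Q. For each m, the first |v| + m members of B′ can be listed by a member of S that arranges v2^m. This has the form α_m γ_m β_m, where α_m lists the numbers labelled 1, γ_m lists those labelled 2 in increasing order, and β_m lists those labelled 0. Some pair (α, β) equals (α_m, β_m) for infinitely many m. Let s be σα followed by the rest of A′ in increasing order. Each initial segment of s extends to one of the S-starts σαγ_m β.

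*Case (U3).* Let s be σ followed by A′ in increasing order. Consider an initial segment σα, and let X be the shortest initial segment of B′ that includes rng(α). Label the entries of α by 2 and the rest of X by 0. The resulting word is a subword of some (02)^m, so S contains a listing αβ of X. Then σαβ is an S-start for B.

In each case s is an S-presentation, by the closure properties of stocks. ■

For a scientist φ, a stock S and σ ∈ S, define

> C(σ) = {B: σ is an S-start for B, and φ(ρ) = φ(σ) whenever σ ⊆ ρ ⊆ τ and τ is an S-start for B}.

This family is closed, since being an S-start for B is a clopen condition on B.

**Lemma 2.5:** Let φ identify a problem [semi-detect P] over K. Let S be a stock that realizes every word in the downset Q, and suppose that all S-presentations are in K.

(a) Each L ∈ 𝓛 [each L ∈ P] is in some C(σ) [with φ(σ) = 1].

(b) (rng(σ), C(σ)) is a U(Q)-tell-tale for P_{φ(σ)} [for P, if φ(σ) = 1].

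*Proof:* (a) Suppose L is in no C(σ). Then each S-start for L extends to another along which φ changes its mind. Beginning with the empty sequence, alternately make such an extension and append the least member of L not yet listed, if there is one. The result is an S-presentation of L on which φ diverges, a contradiction.

If L ∈ C(σ), then φ converges to φ(σ) on σ followed by the rest of L in increasing order. So φ(σ) = 1 in the bracketed case.

(b) Suppose that A ∈ 𝓛 and rng(σ) ⊆ A ⊆_{U(Q)} B ∈ C(σ). The presentation of A given by Lemma 2.4 is in K, and φ converges on it to φ(σ). So this conjecture is correct for A. ■

**Theorem 2.6, Characterization of Solvability under an Order Constraint:**

(a) P is semi-detectable over K ⇔ for each U ∈ Sp(K), P is covered by countably many U-tell-tales for P.

(b) A problem is identifiable over K ⇔ for each U ∈ Sp(K), 𝓛 is covered by countably many U-tell-tales, each for one of the hypotheses.

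*Proof:* ⇒ Let U ⊆ U(t), with t ∈ K. By Lemma 2.2, Lemma 2.5 applies to S(t) and Q(t). A U(t)-tell-tale is also a U-tell-tale.

⇐ For each of the countably many downsets Q = Q(t) with t ∈ K, fix a countable cover by U(Q)-tell-tales. List all the resulting sets E(Q, F, C, n) as E₀, E₁, …, padding with empty sets if necessary. Label each by the hypothesis of its tell-tale.

Start a pointer at E₀, and advance it one place whenever the data have no extension in the set pointed to. Since the sets are closed, the pointer stops at the first one containing the presentation, and moves forever if there is none. For (a), conjecture 1 just when the pointer has not moved at the current stage. For (b), conjecture the label pointed to. These scientists succeed by Lemma 2.3. ■

**Corollary 2.6.a:** A countable collection 𝓛 is identifiable over K ⇔ for each U ∈ Sp(K), each L ∈ 𝓛 has a finite subset F such that no other A ∈ 𝓛 satisfies F ⊆ A ⊆_U L.

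*Proof:* We always have L ⊆_U L. So a tell-tale for a singleton that covers L is a tell-tale for {L}, and it remains one when C is shrunk to {L}. ■

This is Angluin's condition, with ⊆_U in place of inclusion.

## 3. Effective Inference and the Classification Theorem

Neither K nor the stocks S(t) need be computable. We now show that all that matters about K can nevertheless be found in a computable part of it. Downsets are specified by their minimal non-members or, equivalently, by regular expressions.

**Fact 3.1:** Given downsets Q and Q′, one can decide whether a given eventually periodic word is in U(Q), and whether U(Q) ⊆ U(Q′).

*Proof:* Let N bound the lengths of the minimal non-members of Q and Q′. Then (U3) holds just in case (02)^N ∈ Q. If it fails, U(Q) consists of the finite binary v ∈ Q, the words v0^ω with v0^N ∈ Q, and the words v1^ω such that v2^N ∈ Q and v is empty or ends in 0. These are three regular conditions on v, and inclusion of regular languages is decidable. ■

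**Lemma 3.2:** For each order constraint K there are a recursive sequence of downsets Q_k and a uniformly r.e. sequence of stocks S_k such that

(a) S_k realizes every word in Q_k;

(b) every S_k-presentation is in K;

(c) for each t ∈ K, Q(t) is included in some Q_k.

*Proof:* Let Γ be the alphabet of atoms over {0, 1, 2}, so that products are words over Γ. For a finite set e of products, let [e] be the union of the sets they denote. Define

> 𝓔(K) = {e: [e] ⊆ Q(t) for some t ∈ K}.

This is downward closed in the wqo of finite subsets of Γ*, so it is a finite union of directed, downward closed sets. Each of these is closed under finite unions, and therefore consists of all the finite subsets of some downset Y over Γ. We construct a sequence for each of the finitely many nonempty Y, and interleave the results.

*Two indices.* Write Y as a finite union of products over Γ. Replace each atom {a, ε} by a, and each atom Θ* by k consecutive copies of a fixed word listing Θ. This gives a finite list e(k) of members of Y. Each member of Y is a subword of a member of e(k) for all large k. Put Q_k = [e(k)], for k ≥ 2. Then (c) holds, by Fact 2.1(c).

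The members of e(k) are themselves products. Make the same replacement in them, now using m copies. This gives a finite list e(k, m) of words over {0, 1, 2}, and Q_k consists of the subwords of the members of the lists e(k, m), m ≥ 2.

A position in e(k, m) is specified by a type, drawn from a finite set independent of k and m, together with an outer index i < k if it comes from an outer repetition, and an inner index j < m if it comes from an inner one. For nonempty sets I and J of outer and inner indices, the positions whose indices, where present, lie in I and J form a copy of e(|I|, |J|).

An *arrangement* of e(k, m) is a choice, for each of its words, of a permutation that arranges it. It induces an arrangement of each such copy. Call it *uniform with rule ρ* if all I and J of size two induce the same arrangement ρ of e(2, 2). There are finitely many rules, say r. For k, m ≥ 2, any two positions lie in a common copy of e(2, 2), so a uniform arrangement is computable from ρ, k and m.

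*One rule.* Fix k ≥ 2. By Ramsey's theorem, choose k′ so that each r-coloring of the pairs from k′ has a homogeneous set of size k. Choose t_k ∈ K with [e(k′)] ⊆ Q(t_k). By Lemma 2.2(b), every e(k′, m′) has an arrangement by members of S(t_k).

Given m, take m′ very large. Color each pair J of inner indices by the function that sends each pair I of outer indices to the arrangement induced by I and J. The number of colors does not depend on m′, so there is a homogeneous set of m inner indices. On this set the induced arrangement depends only on I, so there is also a homogeneous set of k outer indices. Thus e(k, m) has a uniform arrangement by members of S(t_k).

Some rule works for infinitely many m, and hence, by restriction, for all m ≥ 2. Some single rule ρ has this property for infinitely many k. By restriction again, it has the property for every k ≥ 2, after t_k is replaced by a suitable later term.

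Let S_k be the least stock containing the permutations in the ρ-uniform arrangements of e(k, m), for all m ≥ 2. These stocks are uniformly r.e. and satisfy (a). Since S_k ⊆ S(t_k), they satisfy (b). ■

Next we associate with each profile U a *test problem* T(U). Its collection consists of all languages. Its hypotheses are

> N_k = {L: k ∉ L}, for each k;
>
> H_u = {L: w(L, ω) is not of the form 1^n u}, for each infinite, eventually periodic u ∈ U that begins with 0.

By Fact 3.1 they can be numbered recursively.

**Lemma 3.3:** If U ∈ Sp(K), then T(U) is not identifiable over K. If U ∉ Sp(K), then T(U) is effectively identifiable over K.

*Proof:* Let U ∈ Sp(K). A U-tell-tale (F, C) covering ω would have to be for some H_u, since the N_k are false of ω. But for large n, the language A with w(A, ω) = 1^n u satisfies F ⊆ A ⊆_U ω and lies outside H_u. Apply Theorem 2.6.

Let U ∉ Sp(K). List the sets {t: k ∉ rng(t)}, labelled N_k. Also list the sets E(Q, ∅, {ω}, n), labelled H_u, for all Q, n and hypotheses H_u with u ∉ U(Q). In the latter case (∅, {ω}) is a U(Q)-tell-tale for H_u, so all the labels are correct by Lemma 2.3(b).

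These sets cover K. Only presentations t of ω need be considered. Choose u ∈ U − U(t). If u is finite, replace it by u0^ω. If it has infinitely many 0's and infinitely many 1's, replace it by (01)^ω. Then delete any initial 1's. By Lemma 2.2(d) and the definition of profiles, the result is an eventually periodic member of U − U(t) beginning with 0. So t lies in a listed set, by Lemma 2.3(c).

The listed sets are uniformly Π⁰₁, since projection along Cantor space preserves Π⁰₁ definitions. So the pointer method is effective, as in [11]. At stage n, advance the pointer if n steps in the enumeration of the complement of the current set show that t[n] has left it. ■

**Theorem 3.4, Classification of Order Constraints:** For order constraints K and K′, the following are equivalent.

(1) Sp(K) ⊆ Sp(K′).

(2) Every problem identifiable over K′ is identifiable over K.

(3) Every problem effectively identifiable over K′ is effectively identifiable over K.

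When they hold, every hypothesis [effectively] semi-detectable over K′ is [effectively] semi-detectable over K.

*Proof:* If (1) fails, choose U ∈ Sp(K) − Sp(K′). Then T(U) refutes both (2) and (3), by Lemma 3.3.

Suppose (1) holds. The ineffective claims follow from Theorem 2.6. Let a total recursive φ identify a problem over K′, and let Q_k and S_k be given by Lemma 3.2 for K′. Let C_k(σ) be the family C(σ) formed from φ and S_k. For σ ∈ S_k this family is uniformly Π⁰₁, since the S_k are uniformly r.e. Using Fact 3.1, enumerate all the sets

> E(Q, rng(σ), C_k(σ), n), where σ ∈ S_k and U(Q) ⊆ U(Q_k),

and give each the label φ(σ). They are uniformly Π⁰₁. Their labels are correct, by Lemmas 2.5(b) and 2.3(b).

Let t ∈ K present L ∈ 𝓛. By (1) and Lemma 3.2(c), U(t) ⊆ U(Q_k) for some k. By Lemma 2.5(a), L is in some C_k(σ). So t lies in a listed set, by Lemma 2.3(c), and the effective pointer method succeeds. For semi-detection, list only the sets with φ(σ) = 1. ■

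Say that two constraints have the same *strength* if each is at least as helpful as the other.

**Corollary 3.4.a:**

(a) For each K′ there are finitely many problems such that K is at least as helpful as K′ just in case all of them are identifiable over K.

(b) There are only countably many strengths.

(c) In each infinite sequence K₀, K₁, … of order constraints, some Kᵢ is at least as helpful as some later Kⱼ.

*Proof:* The profiles form a countable wqo under inclusion, since U(Q) grows with Q. So Sp(K′) is determined by finitely many minimal non-members. This gives (b), and their test problems give (a).

For (c), assign to K the finite set of downsets Y found in the proof of Lemma 3.2. These finite sets lie in a wqo. Hence 𝓔(Kᵢ) ⊆ 𝓔(Kⱼ) for some i < j, and then Sp(Kᵢ) ⊆ Sp(Kⱼ). ■

By contrast, the constraints themselves are as numerous as possible. There is an infinite ≼-antichain of permutations, none of which splits into a lower block followed by a higher one [14]. For an infinite subset X of it, let t_X list the members of X, each shifted above its predecessors. Then t_X ≼ t_Y implies X ⊆ Y. So there are continuum many incomparable presentations, and distinct nonempty sets of them generate distinct order constraints.

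For a finite set Π of permutations, none of them increasing, let K_Π be the set of presentations t such that no π ∈ Π satisfies π ≼ t.

**Corollary 3.4.b:** Given Π and Π′, one can decide whether K_Π is at least as helpful as K_Π′.

*Proof:* Call a downset *feasible* if it is included in Q(t) for some t ∈ K_Π. This holds just in case some stock disjoint from Π realizes all its words. In one direction use S(t). In the other, let t list every member of the stock infinitely often, each time shifted above what came before.

Feasibility is decidable. Write the downset as [e], and form lists e(m) using inner indices only. By the Ramsey argument of Lemma 3.2, [e] is feasible just in case, for some rule, the uniform arrangements of all the e(m) exist and generate a stock disjoint from Π. It suffices to check a single m that is at least 3 and at least the length of each π ∈ Π. For a failure to define an arrangement involves at most three positions, and an occurrence of π involves at most |π|.

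For each Y in Lemma 3.2, the stocks S_k increase with k. Their union is a stock disjoint from Π, so the union of the Q_k is feasible. Hence there is a finite list R₁, …, R_r of feasible downsets such that every feasible downset is included in one of them.

We find such a list by search, in the manner of the Valk–Jantzen lemma (see [7]). A list of feasible downsets has the required property just in case no choice of one minimal non-member of each Rᵢ generates a feasible downset, and this is decidable.

Let R′₁, …, R′_q be such a list for Π′. Then Sp(K_Π) ⊆ Sp(K_Π′) just in case each U(Rᵢ) is included in some U(R′ⱼ). Apply Fact 3.1. ■

## 4. Applications of the Theorems

Call K *worthless* if it has the same strength as ω^ω. By Theorem 3.4, a worthless constraint also makes no difference to semi-detection, or to computable scientists.

Divide ω into consecutive blocks of lengths 2, 4, 6, …. In each block, present the odd numbers in increasing order, and then the even numbers in increasing or in decreasing order:

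> t↑ = 1, 0; 3, 5, 2, 4; 7, 9, 11, 6, 8, 10; …
>
> t↓ = 1, 0; 3, 5, 4, 2; 7, 9, 11, 10, 8, 6; …

Let 𝓛₀ consist of ω and the languages {a: a < n or a is odd}, for n ∈ ω.

**Proposition 4.1, Characterization of Worthless Knowledge:** The following are equivalent.

(1) K is worthless.

(2) 𝓛₀ is not identifiable over K.

(3) K contains t↑ or t↓.

*Proof:* (3) ⇒ (1) Both presentations satisfy (U3), so Sp(K) contains every profile.

(1) ⇒ (2) The language ω violates Angluin's condition in 𝓛₀.

(2) ⇒ (3) Each member of 𝓛₀ other than ω has only finitely many subsets in 𝓛₀, so it meets the condition of Corollary 2.6.a. Hence A ⊆_{U(t)} ω for some t ∈ K and some A ≠ ω in 𝓛₀. The word w(A, ω) has infinitely many 0's and 1's, so (U3) holds.

Thus S(t) contains an arrangement of each (02)^m. Among m² entries labelled 0, some m arrive in monotone order [5]. Keep these, together with the 2-labelled entry immediately above each. The result is a copy of the block of length 2m of t↑ or of t↓. One kind occurs for infinitely many m, and hence for all m. So t↑ or t↓ is an S(t)-presentation, and belongs to K. ■

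**Corollary 4.1.a:** There is a logically weakest order constraint that is of any use, namely the set of all t such that neither t↑ ≼ t nor t↓ ≼ t. ■

**Example (Queues and Stacks):** Data emitted in increasing order and sent through two parallel queues avoid the pattern 321. Data sent through one stack avoid 312. Now t↑ avoids 321 and t↓ avoids 312. So both constraints are worthless, and Angluin's theorem holds under them unchanged, for computable scientists as well as for others.

On the other hand, a presentation that avoids 231 never displays 022. So 1^ω is the only word with infinitely many 1's in its profile. By Corollary 2.6.a, forbidding 231 makes every countable collection of infinite languages identifiable.

**Example (Buffers):** Let Buf(k) say that no datum arrives before more than k smaller ones. Then 0^(k+1)2 is never displayed, so a word of a profile that has infinitely many 1's has at most k 0's. All such words occur in a single profile: for each v with at most k 0's and each m, use a block labelled v2^m that lists the entries with nonzero labels in increasing order, and then the others.

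So a countable collection of infinite languages is identifiable over Buf(k) just in case each member L has a finite subset F such that no other member A has F ⊆ A ⊆ L and |L − A| ≤ k. The collection consisting of ω and the languages ω − {n, …, n + k} separates Buf(k) from Buf(k + 1). Hence the number of strengths is exactly ℵ₀.

Theorem 3.4 uses overlapping hypotheses to tell spectra apart. Without them, the invariant is slightly coarser.

**Proposition 4.2:** The following are equivalent.

(1) Every countable collection identifiable over K′ is identifiable over K.

(2) Every hypothesis semi-detectable over K′ is semi-detectable over K.

(3) Every member of Sp(K) is included in a finite union of members of Sp(K′).

*Proof:* (3) ⇒ (2) Let U ⊆ U₁ ∪ … ∪ U_r. If (Fⱼ, Cⱼ) is a Uⱼ-tell-tale for P for each j, then (⋃Fⱼ, ⋂Cⱼ) is a U-tell-tale for P. So countable covers for the Uⱼ yield one for U. Apply Theorem 2.6.

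(2) ⇒ (1) By Theorem 2.6, a countable collection is identifiable just in case each of its singletons is semi-detectable.

(1) ⇒ (3) Let U ∈ Sp(K) violate (3). List Sp(K′) as U₀, U₁, …, allowing repetitions, and choose u_n ∈ U − (U₀ ∪ … ∪ U_n). By Lemma 2.2(d) we may take u_n infinite, and it contains a 0. Let w(A_n, ω) = 1^(n+1) u_n, and let 𝓛 consist of ω and the A_n.

Since {0, …, n} ⊆ A_n ⊆_U ω, Corollary 2.6.a shows that 𝓛 is not identifiable over K. But each A_n has only finitely many subsets in 𝓛, and A_n ⊆_{Uⱼ} ω only if n < j. So 𝓛 is identifiable over K′. ■

Thus the effect of an order constraint on Gold's original paradigm determines its effect on semi-detection over arbitrary collections.

**Example (Overlapping Hypotheses):** Let t₁ consist of successively higher blocks with patterns 2, 3, …, n, 1, for n ≥ 2. Let t₂ consist of blocks n, 1, 2, …, n − 1, and let t₃ use all the blocks of both kinds. A displayed word consists of nonzero letters from completed blocks, a word displayed within the current block, and 0's. So Q(t₃) = Q(t₁) ∪ Q(t₂). Each of (U1)–(U3) asks that a chain of words lie in Q, so U(t₃) = U(t₁) ∪ U(t₂).

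Of U(t₁) and U(t₂), only the first contains 011 and only the second contains 001. Hence the constraints generated by {t₁, t₂} and by {t₃} agree about all semi-detection problems, while T(U(t₃)) is identifiable over the former only.

**Example (Both Closure Conditions Are Needed):** For X ⊆ ω, let K_X say that only members of X ever arrive after a larger datum. This knowledge survives omission of data, but not in general renaming. Consider ω together with the languages ω − {n}, for n ∈ Y.

If X ∩ Y is finite, this collection is identifiable over K_X. Conjecture ω − {n} when n ∈ Y is the least missing number and a larger one has arrived, and conjecture ω otherwise. If X ∩ Y is infinite, it is not identifiable. Nature withholds a fresh n ∈ X ∩ Y until the scientist conjectures ω − {n}, then supplies n, and repeats. So the K_X have continuum many strengths.

The same argument applies if only the i-th smallest member of the language, for i ∈ X, may arrive after a larger datum. That knowledge survives renaming, but not in general omission.

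## 5. The Strengths for Infinite Languages

It remains to say which invariants occur. The answer is explicit when all the languages under study are infinite. Call a word *live* if it has infinitely many 1's, and let U⁺ be the set of live words in U.

> W is a *live profile* ⇔ W is a nonempty set of live words, closed under live subwords and under prefixing 1.
>
> Sp⁺(K) = the set of live profiles included in U(t) for some t ∈ K.

**Theorem 5.1:** For problems about infinite languages, Theorem 3.4 holds with Sp⁺ in place of Sp. The sets Sp⁺(K) are exactly the nonempty families of live profiles that are closed downward under inclusion.

*Proof:* Each U(t)⁺ is a live profile, by Lemma 2.2(d). We first show that every live profile W has this form. If some word of W has infinitely many 0's, then W contains all live words, and t↑ serves.

Otherwise, for each finite v with v1^ω ∈ W and each m ≥ 1, take a block of consecutive numbers labelled by v2^m. List the numbers labelled 1 in decreasing order, then those labelled 2 in increasing order, and then those labelled 0. Let t_W consist of all these blocks, each above its predecessors. Then W ⊆ U(t_W)⁺, by (U2).

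Conversely, suppose t_W[n] displays 0y22, where y is empty or ends in 0. All the witnesses lie in the block being listed. The last two have arrived in increasing order, so the decreasing run of this block is complete. Hence each missing number below the last witness is labelled 0 in the block's word v. It follows that the witnesses of 0y all lie in the part labelled by v, and that those which have arrived belong to the decreasing run.

So y cannot be 2020, and (U3) fails. If y is binary, then 0y is a subword of v, and 0y1^ω ∈ W. Every live word of U(t_W) other than 1^ω has the form 1^a 0y1^ω for such a binary y, and so is in W. Thus U(t_W)⁺ = W.

If s ≼ t, then S(s) ⊆ S(t), and so U(s) ⊆ U(t). Hence any nonempty, downward closed family of live profiles equals Sp⁺(K), where K is generated by the t_W for W in the family.

Finally, w(A, B) is live whenever A is infinite. So for a collection of infinite languages, being a U-tell-tale depends only on U⁺. The proof of Theorem 3.4 now applies with two changes. In the effective enumeration, require only U(Q)⁺ ⊆ U(Q_k)⁺, which is decidable by the proof of Fact 3.1. In the test problems, use only infinite languages and live words u. ■

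## 6. Conclusion

Kelly's characterizations made room for arbitrary knowledge about data ordering. When that knowledge concerns order alone, its whole effect on identification and semi-detection is to replace inclusion in the tell-tale condition by the relations ⊆_U, for U in its spectrum. There are countably many possible effects, each can be tested by finitely many problems, and their ranking is the same whether or not the scientist is a computer. For infinite languages we have listed them all. When finite languages are admitted, the spectrum is still a complete invariant, but we have not given an equally simple description of the sets of words that occur as profiles.

## References

[1] Abdulla, P. A., A. Collomb-Annichini, A. Bouajjani and B. Jonsson, "Using Forward Reachability Analysis for Verification of Lossy Channel Systems", *Formal Methods in System Design* 25 (2004), pp. 39–65.

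[2] Angluin, D., "Inductive Inference of Formal Languages from Positive Data", *Information and Control* 45 (1980), pp. 117–135.

[3] Blum, L. and M. Blum, "Toward a Mathematical Theory of Inductive Inference", *Information and Control* 28 (1975), pp. 125–155.

[4] Charikar, M., J. Kleinberg and C. Pabbaraju, "Globally Consistent Coloring Schemes for Language Identification", arXiv:2607.11606 (2026).

[5] Erdős, P. and G. Szekeres, "A Combinatorial Problem in Geometry", *Compositio Mathematica* 2 (1935), pp. 463–470.

[6] Gold, E. M., "Language Identification in the Limit", *Information and Control* 10 (1967), pp. 447–474.

[7] Goubault-Larrecq, J., S. Halfon, P. Karandikar, K. Narayan Kumar and Ph. Schnoebelen, "The Ideal Approach to Computing Closed Subsets in Well-Quasi-Orderings", arXiv:1904.10703 (2019).

[8] Higman, G., "Ordering by Divisibility in Abstract Algebras", *Proceedings of the London Mathematical Society* (3) 2 (1952), pp. 326–336.

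[9] Jain, S., T. Kötzing, J. Ma and F. Stephan, "On the Role of Update Constraints and Text-Types in Iterative Learning", Technical Report TRA7/14, School of Computing, National University of Singapore (2014).

[10] Jullien, P., *Contribution à l'étude des types d'ordres dispersés*, Thesis, Université de Marseille (1969).

[11] Kelly, K. T., "General Characterizations of Inductive Inference over Arbitrary Sets of Data Presentations", Department of Philosophy, Carnegie Mellon University.

[12] Osherson, D., M. Stob and S. Weinstein, *Systems that Learn*, Cambridge: MIT Press (1986).

[13] Panigrahi, D., F. Wei and I. Zhang, "Language Generation Beyond Adversarial Examples", arXiv:2612.00881 (2026).

[14] Vatter, V., "Permutation Classes", in *Handbook of Enumerative Combinatorics*, M. Bóna (ed.), Boca Raton: CRC Press (2015).
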